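# Margins, counterexamples and step bounds in model checking quantum Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yu and Ying check an until formula of the logic QCTL, on a quantum Markov chain with $n$ classical states and a $d$-dimensional quantum system, by solving a linear system of order $nd^2$ and comparing the solution with a threshold. We determine how delicate this computation can be when the matrix representations of the transitions and the threshold have $b\geq4$ binary places. As $n,d\to\infty$, the least nonzero margin by which a formula can hold or fail is $2^{-(1+o(1))bnd^3}$, and in the worst case an input state violating the formula needs a denominator of $(1+o(1))bnd^3$ bits. For $n$ and $d$ above fixed constants, the worst-case step bound at which bounded until approximates until within $1/2$ is $2^{\Theta(bnd^2)}$. The lower bound holds for an almost surely terminating loop with a unitary body. For a classical chain with $nd$ states, the exponents of both the margin and the step bound are $O(bnd)$.

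## 1. Introduction

Feng, Yu and Ying [7] model a quantum protocol by a graph of classical states whose edges carry super-operators. Their logic QCTL extends the probabilistic logic PCTL, and its formula $\mathbb Q_{\gtrsim\mathcal E}[\Phi\,\mathbf U\,\Psi]$ bounds the probability of $\Phi\,\mathbf U\,\Psi$ from below for every quantum input. For $n$ classical states and a Hilbert space of dimension $d$, they express the value of $\Phi\,\mathbf U\,\Psi$ as the limit of its step-bounded versions, obtain that limit from a linear system of order $nd^2$, and compare it with $\mathcal E$. Their cost analysis counts arithmetic operations.

In classical model checking, such a count is accompanied by bounds on the numbers involved. For a chain with $m$ states and $b$-bit probabilities, an accuracy of $O(bm)$ bits separates a reachability probability from any different $b$-bit threshold, and $2^{O(bm)}$ steps suffice to approach the limit. These bounds tell a numerical model checker when it may stop. A quantum chain has $nd$ perfectly distinguishable configurations but $nd^2$ unknowns, which raises the following question.

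> How small can the difference between the value of an until formula and its threshold be? When the formula fails, how long must the description of a violating input be? And how many steps does bounded until need to approach unbounded until? Are these quantities governed by $nd$, by $nd^2$, or by neither?

This paper answers the question with upper bounds and matching examples. Suppose that the matrix representations of the transitions and the threshold have $b$ binary places. For $n\ge6$ and $d,b\ge4$, we prove that the least nonzero margin $\mu(n,d,b)$ satisfies

$$2^{-bnd^3}\ \le\ \mu(n,d,b)\ \le\ 2^{-b(n-5)d^2(d-3)} .$$

The exponent is therefore cubic in $d$, which exceeds even the order of the linear system, and its leading constant is 1. The same asymptotic exponent governs the denominators of counterexamples.

For $n\geq13$, $d\geq43$ and $b\geq4$, we also prove that the worst-case step bound is $2^{\Theta(bnd^2)}$. So is the longest expected running time of a chain that terminates almost surely. Here we do not determine the leading constant. As a consequence, a relative error of $2^{-\Omega(bnd^2)}$ in one transition can lower a reachability probability from 1 to below $1/5$.

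Only basic linear algebra and quantum theory are assumed. The two longer proofs are given in the Appendix.

### 1.1. Related work

For classical chains with $m$ states and common denominator $q$, Skomra [12] proved that absorption probabilities have a common denominator at most $q^{m-2}$, and that this is optimal. His proof uses spanning forests, which we replace by the nonnegativity of traces of completely positive maps. Haddad and Monmege [9] studied the convergence and stopping of classical value iteration.

Expected running times of quantum programs are computed in [14, 11]. The latter shows that, in finite dimension, almost sure termination implies a finite expected time. Krovi and Brun [10] gave quantum walks that avoid their target forever with positive probability. Our concern is how large a *finite* expected time can be. We know of no earlier matching bounds for this quantity, or for margins and counterexamples in QCTL.

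Our constructions borrow several ideas. Ahlbrecht, Richter and Werner [2] showed that a channel can have a Jordan block of size $d^2-1$. Lemma 3.4 likewise uses the space of operators as a shift register, but does so with two-bit entries. Abrams, Landau, Pommersheim and Srivastava [1] used Mignotte's polynomials to construct nonsymmetric $d\times d$ matrices with bounded integer entries and eigenvalue gaps $2^{-\Omega(d^2)}$. Both of our examples follow the principle seen there: produce a very small number, then raise it to a power proportional to the dimension. The body of our loop is a product of two reflections, as in Szegedy's walk [13], and we decompose it by the column reduction used in exact circuit synthesis [8, 3].

## 2. Quantum Markov chains of bounded precision

Let $\mathcal H=\mathbb C^d$, with basis $|0\rangle,\dots,|d-1\rangle$. The imaginary unit is written $\mathrm i$, and a vector or matrix is *integral* if its entries lie in $\mathbb Z[\mathrm i]$. Hermitian matrices are compared in the Löwner order.

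All super-operators are completely positive, and $\mathcal I$ is the identity super-operator. If $\mathcal E=\{E_j\}$ is given by Kraus operators, its dual is $\mathcal E^\dagger(X)=\sum_jE_j^\dagger XE_j$, and its *effect* is $\mathcal E^\dagger(I)$. The relation $\mathcal E\lesssim\mathcal F$ of [7] means $\mathcal E^\dagger(I)\le\mathcal F^\dagger(I)$.

**Definition 2.1** ([7]). A finite quantum Markov chain (qMC) consists of a finite set $S$ of states, labelled by atomic propositions, and super-operators $\mathbf Q(s,t)$ on $\mathcal H$ such that $\sum_t\mathbf Q(s,t)$ is trace-preserving for every $s\in S$.

**Definition 2.2.** A super-operator $\mathcal E=\{E_j\}$ is *$b$-bit* if $2^bM_{\mathcal E}$ is integral, where $M_{\mathcal E}=\sum_jE_j\otimes\overline{E_j}$ is its matrix representation. We write $\mathcal C(n,d,b)$ for the class of qMCs with $n$ states, dimension $d$ and $b$-bit transitions.

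Equivalently, $\mathcal E$ is $b$-bit if $2^b\mathcal E$ maps integral matrices to integral matrices. The same then holds for $2^b\mathcal E^\dagger$.

Fix state formulae $\Phi$ and $\Psi$. Only their satisfaction sets will matter. A path satisfies $\Phi\,\mathbf U^{\le k}\Psi$ if it reaches $Sat(\Psi)$ within $k$ steps and stays in $Sat(\Phi)$ until then. It satisfies $\Phi\,\mathbf U\,\Psi$ if this holds for some $k$. When $\Phi$ is a tautology we write $\Diamond^{\le k}\Psi$ and $\Diamond\Psi$.

From state $s$ and input $\rho$, the probabilities of the two events are $\mathrm{tr}(W_s^{(k)}\rho)$ and $\mathrm{tr}(W_s\rho)$, where $W_s^{(k)}$ and $W_s$ are the effects of the super-operators computed in [7, Section 5]. Both are $I$ on $Sat(\Psi)$ and $0$ outside $Sat(\Phi)\cup Sat(\Psi)$. On $S'=Sat(\Phi)\setminus Sat(\Psi)$ they are given by

$$W^{(k)}=\sum_{l<k}T^lg,\qquad W=\sum_{l\ge0}T^lg,\tag{1}$$

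where $T$ acts on tuples $X=(X_s)_{s\in S'}$ of matrices and

$$(TX)_s=\sum_{t\in S'}\mathbf Q(s,t)^\dagger(X_t),\qquad g_s=\sum_{t\in Sat(\Psi)}\mathbf Q(s,t)^\dagger(I).$$

For a threshold $\mathcal E\lesssim\mathcal I$, we have $s\models\mathbb Q_{\gtrsim\mathcal E}[\Phi\,\mathbf U\,\Psi]$ exactly when $W_s\ge\mathcal E^\dagger(I)$. The relation $\lesssim$ and bounded until are treated in the same way.

The following theorem, proved in Appendix 6.1, underlies all our general bounds. Let $\tau$ be the number of steps before $Sat(\Psi)$ is first reached on a path satisfying $\Phi\,\mathbf U\,\Psi$, and let $\tau=0$ on other paths.

**Theorem 2.3.** *Consider a chain in $\mathcal C(n,d,b)$, and put $N=nd^2$.*

1. *There is a positive integer $D\le2^{b(n-1)d^2}$ such that $DW_s$ is integral for all $s$.*
2. *From every state and input, the expectation of $\tau$ is at most $2N^22^{bN}$. Hence, for all $k\ge1$,*
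$$0\le W_s-W_s^{(k)}\le\frac{2N^22^{bN}}{k}\,I .$$

## 3. Margins and counterexamples

**Definition 3.1.** The *gap matrix* of $\mathbb Q_{\gtrsim\mathcal E}[\Phi\,\mathbf U\,\Psi]$ at $s$ is $G=W_s-\mathcal E^\dagger(I)$. For $\lesssim$ it is $G=\mathcal E^\dagger(I)-W_s$.

1. The *margin* is $|\lambda_{\min}(G)|$.
2. A *counterexample* is a density operator $\rho$ with $\mathrm{tr}(G\rho)<0$.
3. The *height* of $\rho$ is the least positive integer $q$ such that $q\rho$ is integral, or $\infty$ if there is none.

The formula holds exactly when $\lambda_{\min}(G)\ge0$. Let $\mu(n,d,b)$ be the least nonzero margin over all chains in $\mathcal C(n,d,b)$, all states, and all until formulae with $b$-bit thresholds.

**Theorem 3.2.** *Let $n\ge6$, $d\ge4$ and $b\ge4$.*

1. *We have $2^{-bnd^3}\le\mu(n,d,b)\le2^{-b(n-5)d^2(d-3)}$.*
2. *Whenever an until formula with a $b$-bit threshold fails in a chain of $\mathcal C(n,d,b)$, it has a pure counterexample of height at most $9d\,2^{bnd^3}$. In some chain of this class, $\mathbb Q_{\gtrsim\frac12\mathcal I}[\Diamond\,yes]$ fails, and every counterexample, pure or mixed, has height at least $2^{b(n-5)d(d-1)(d-3)}$.*

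We first prove the bounds that hold for all chains.

**Lemma 3.3.** *For a chain in $\mathcal C(n,d,b)$ and a $b$-bit threshold, every nonzero eigenvalue of $G$ has modulus at least $2^{-bnd^3}$. If $\lambda_{\min}(G)<0$, there is a pure counterexample of height at most $9d\,2^{bnd^3}$.*

*Proof.* By Theorem 2.3, $qG$ is integral for $q=2^bD\le2^{bnd^2}$. Let $G$ have rank $\ell\geq1$. The product of its nonzero eigenvalues is the sum of its principal $\ell\times\ell$ minors. It is thus a nonzero element of $q^{-\ell}\mathbb Z[\mathrm i]$, and has modulus at least $q^{-d}$. Since $\|G\|\le1$, each factor has modulus at least $q^{-d}$.

Now suppose that $Gv=-\lambda v$, with $\|v\|=1$ and $0<\lambda\le1$, and put $R=2\sqrt{d/\lambda}$. Round $Rv$ to an integral vector $w$, so that $\|w-Rv\|\le\sqrt{d/2}\le R/2$. The component of $w$ along $v$ has length at least $R/2$, and its orthogonal component has length at most $\sqrt{d/2}$. Therefore

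$$\langle w|G|w\rangle\le-\lambda R^2/4+d/2<0 .$$

The state $|w\rangle\langle w|/\|w\|^2$ has height at most $\|w\|^2\le9d/\lambda$. $\square$

For the examples, we need a channel of fixed precision that carries a coherence through almost $d^2$ mutually orthogonal positions. Let $m=2h+1$ be the largest odd integer not exceeding $d$, and put $L=mh$. Then

$$2L-2=m(m-1)-2\ge d(d-3).\tag{2}$$

**Lemma 3.4.** *There are a trace-preserving $2$-bit super-operator $\Lambda$ and integral Hermitian matrices $X_l$, $l\in\mathbb Z$, with the following properties.*

1. *$X_l$ has zero diagonal, and $X_l^2$ is a diagonal projector of rank two.*
2. *$\Lambda(X_l)=\frac14X_{l+1}$, and $\Lambda$ maps diagonal matrices to diagonal matrices.*
3. *$\mathrm{tr}(X_0X_l)=2(-1)^u$ if $l=2Lu$ with $u\in\mathbb Z$, and $\mathrm{tr}(X_0X_l)=0$ otherwise.*

*Proof.* Index the first $m$ basis vectors by $\mathbb Z_m$, and define

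$$F_{(a-1)m+x}=|x+a\rangle\langle x-a|\qquad(1\le a\le h,\ 1\le x\le m).$$

As $m$ is odd, the unordered pair $\{x+a,x-a\}$ determines $x$ and $a$. Hence $F_1,\dots,F_L$ and their adjoints are distinct off-diagonal matrix units. Extend the sequence to $\mathbb Z$ by $F_{l+L}=\mathrm iF_l$, and put $X_l=F_l+F_l^\dagger$. Properties 1 and 3 follow directly.

For $a<h$ let $(a',\omega_a)=(a+1,1)$, and for $a=h$ let $(a',\omega_a)=(1,\mathrm i)$. Take the Kraus operators

$$C_0=\tfrac12\sum_{x\in\mathbb Z_m}|x+1\rangle\langle x|$$

and, for $1\le a\le h$,

$$C_a=\tfrac12\big(|1+a\rangle\langle a|-|1-a\rangle\langle-a|\big),\qquad C_a'=\tfrac12\big(\omega_a|1+a'\rangle\langle a|+|1-a'\rangle\langle-a|\big).$$

The sum of $C^\dagger C$ over these operators is diagonal, with entries in $\{0,\frac14,\frac34\}$. Add copies of the operators $\frac12|x\rangle\langle x|$, $0\leq x<d$, until the sum is $I$. This defines a trace-preserving $2$-bit $\Lambda$. Every Kraus operator maps basis vectors to multiples of basis vectors, so diagonal matrices remain diagonal.

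The added operators annihilate all $F_l$. Among $F_1,\dots,F_L$, conjugation by $C_a$ or $C'_a$ annihilates all except $F_{am}=|a\rangle\langle-a|$. If $m\nmid l$, we therefore have $\Lambda(F_l)=C_0F_lC_0^\dagger=\frac14F_{l+1}$. On $F_{am}$, the contributions of $C_0$ and $C_a$ cancel, and that of $C_a'$ is

$$\tfrac14\omega_a|1+a'\rangle\langle1-a'|=\tfrac14F_{am+1}.$$

Linearity and taking adjoints give property 2. $\square$

**Example 3.5** (two chains close to a threshold). For $\eta\in\{0,1,-1\}$, let $\sigma_l^\eta=\frac12(X_{-l}^2+\eta X_{-l})$, which is a density operator by Lemma 3.4(1). Put $Y_x=|x\rangle\langle x-1|+|x-1\rangle\langle x|$ for $1\le x<d$. Choose a sign $\pm$, and define

$$O_1=I-|0\rangle\langle0|,\qquad O_2=-\sum_{x\text{ odd}}Y_x,\qquad O_3=-\sum_{x\text{ even}}Y_x,$$

$$O_4=\sum_{x\le d-2}|x\rangle\langle x|\ \pm\ |d-1\rangle\langle d-1| .$$

Each $O_\nu$ has eigenvalues in $\{0,1,-1\}$, and its spectral projectors $P_{\nu,\eta}$ have entries in $\frac12\mathbb Z$. Let $(l_1,l_2,l_3,l_4)=(0,L-1,L-1,2L-2)$.

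The chain $\mathcal M_\pm$ has the $n$ states $s_0,w_0,\dots,w_{n-5},read,yes,no$. The last two carry identity self-loops. The other nonzero transitions are

$$\begin{aligned}
&\mathbf Q(s_0,w_0)(\rho)=\tfrac14\sum_{\nu,\eta}\mathrm{tr}(P_{\nu,\eta}\rho)\,\sigma^\eta_{l_\nu},\\
&\mathbf Q(w_x,w_{x+1})=2^{-b}\mathcal I,\qquad\mathbf Q(w_x,read)=(1-2^{-b})\mathcal I\qquad(0\le x<n-5),\\
&\mathbf Q(w_{n-5},w_0)=\Lambda,\\
&\mathbf Q(read,yes)(\rho)=\tfrac12\mathrm{tr}((I+X_0)\rho)\,|0\rangle\langle0|,\\
&\mathbf Q(read,no)(\rho)=\tfrac12\mathrm{tr}((I-X_0)\rho)\,|0\rangle\langle0| .
\end{aligned}$$

The first transition is $4$-bit, so $\mathcal M_\pm\in\mathcal C(n,d,b)$. It measures a random observable and stores the outcome in a coherence. That coherence becomes visible at $read$ only after $l_\nu$ rounds of the cycle.

One round is completed with probability $p=2^{-b(n-5)}$. Put $\varepsilon=(p/4)^{L-1}$. By (2),

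$$\varepsilon^2\le\tfrac14\,2^{-b(n-5)d(d-3)}.\tag{3}$$

**Lemma 3.6.** *In $\mathcal M_\pm$, the gap matrix of $\mathbb Q_{\gtrsim\frac12\mathcal I}[\Diamond\,yes]$ at $s_0$ is $\frac\gamma4J_\pm$, where $0<\gamma<\frac12$ and*

$$\langle v|J_\pm|v\rangle=\sum_{x=1}^{d-1}|v_x-\varepsilon v_{x-1}|^2\ \pm\ \varepsilon^2|v_{d-1}|^2.\tag{4}$$

*Proof.* Start at $w_0$ with input $\sigma_l^\eta$, where $0\le l<2L$. With probability $(1-p)p^k$, the chain enters $read$ after exactly $k$ applications of $\Lambda$. By Lemma 3.4, its quantum state is then a diagonal matrix plus $\frac\eta24^{-k}X_{k-l}$. So $yes$ is reached with probability

$$\frac12+\frac{\eta(1-p)}4\sum_{k\ge0}\Big(\frac p4\Big)^k\mathrm{tr}(X_0X_{k-l})=\frac12+\eta\gamma\Big(\frac p4\Big)^l,\qquad\gamma=\frac{1-p}{2(1+(p/4)^{2L})}.$$

Summing over the first transition gives

$$W_{s_0}=\tfrac12I+\tfrac\gamma4\big(O_1+\varepsilon(O_2+O_3)+\varepsilon^2O_4\big).$$

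The matrix in parentheses has the quadratic form (4). $\square$

*Proof of Theorem 3.2.* In view of Lemma 3.3, it remains to analyse $J_\pm$.

At $v=(1,\varepsilon,\dots,\varepsilon^{d-1})$, the form (4) equals $\pm\varepsilon^{2d}$. The form of $J_+$ is nonnegative and vanishes only at $v=0$. Hence

$$0<\lambda_{\min}(J_+)\le\varepsilon^{2d},\qquad\lambda_{\min}(J_-)<0.$$

For arbitrary $v$, put $u_x=v_x-\varepsilon v_{x-1}$. Then $v_{d-1}=\varepsilon^{d-1}v_0+\sum_{x=1}^{d-1}\varepsilon^{d-1-x}u_x$, and the Cauchy–Schwarz inequality gives

$$|v_{d-1}|^2\le3\big(\varepsilon^{2d-2}|v_0|^2+\|u\|^2\big).$$

Use this in (4) to eliminate either $|v_{d-1}|^2$ or $\|u\|^2$. Since $\varepsilon^2\le\frac1{12}$, we obtain respectively

$$J_-\ge-3\varepsilon^{2d}I,\qquad J_-\ge\tfrac14|d-1\rangle\langle d-1|-\varepsilon^{2d-2}I.\tag{5}$$

Thus the formula holds in $\mathcal M_+$ and fails in $\mathcal M_-$, in both cases with a nonzero margin at most $\varepsilon^{2d}$. With (3), this proves part 1.

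Let $\rho$ be a counterexample in $\mathcal M_-$, and let $y=\langle d-1|\rho|d-1\rangle$. By (4), $J_-\ge-\varepsilon^2|d-1\rangle\langle d-1|$, so $y>0$. By the second inequality of (5), and by (3),

$$y<4\varepsilon^{2d-2}\le2^{-b(n-5)d(d-1)(d-3)}.$$

The height of $\rho$ is at least $1/y$, which proves part 2. $\square$

**Example 3.7.** Take three qubits, ten classical states and $b=4$. The margins in Example 3.5 are then at most $2^{-6400}$. By Lemma 3.3 in dimension one, a nonzero margin in a $4$-bit classical chain with $nd=80$ states is at least $2^{-320}$. With $nd^2=640$ states it is still at least $2^{-2560}$.

## 4. Step bounds for the until operator

The chains of Example 3.5 stop after a constant expected number of steps. We now turn to slow chains. Let $\kappa(n,d,b)$ be the least $k$ such that $W_s-W_s^{(k)}\le\frac12I$ for all chains in $\mathcal C(n,d,b)$, all states and all until formulae. Our example is the chain of a loop

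$$q:=|\alpha\rangle;\quad\mathbf{while}\ \text{the measurement }\{P,I-P\}\text{ on }q\text{ yields }I-P\ \ \mathbf{do}\ q:=Uq\ \mathbf{od},\tag{6}$$

where $P$ is a rank-one projector and $U$ is a product of $n-3$ real unitaries. Its initial and final states are called $s_0$ and $goal$. The construction and its proof are in Appendix 6.2.

**Theorem 4.1.** *Let $n\ge13$, $d\ge43$ and $b\ge4$, and put*

$$j=\Big\lfloor\frac{(n-3)\lfloor b/2\rfloor-3}2\Big\rfloor,\qquad r=\Big\lfloor\frac{d-1}{14}\Big\rfloor,\qquad k=2^{jr(r-2)}.$$

*There is a loop of the form (6) whose chain belongs to $\mathcal C(n,d,b)$ and satisfies*

$$s_0\models\mathbb Q_{\gtrsim\mathcal I}[\Diamond\,goal]\ \wedge\ \mathbb Q_{\lesssim\frac1{10}\mathcal I}[\Diamond^{\le k}goal].$$

**Corollary 4.2.** *For $n\ge13$, $d\ge43$ and $b\ge4$, we have $\kappa(n,d,b)=2^{\Theta(bnd^2)}$. The largest expected time to reach a target that is reached almost surely, over all chains in $\mathcal C(n,d,b)$ and all inputs, is also $2^{\Theta(bnd^2)}$.*

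*Proof.* In this range $j=\Omega(bn)$ and $r(r-2)=\Omega(d^2)$. Theorem 4.1 gives $\kappa>k$ and an expected time of at least $9k/10$. The upper bounds follow from Theorem 2.3(2). $\square$

The conclusion of [7] asks about noisy implementations, and our bounds give the worst-case scale at which noise can destroy a reachability guarantee. Call a qMC a *$\xi$-perturbation* of $\mathcal M$ if it has the same states and labels, and each entry $a$ of each matrix representation is replaced by some $a'$ with $|a'-a|\le\xi|a|$.

For a classical chain with $m$ states and $\xi<1$, such a perturbation changes reachability probabilities by a factor of at most $((1+\xi)/(1-\xi))^m$. This follows from the forest formula [12, Corollary 2.8], which writes them as ratios of sums of products of fewer than $m$ transition probabilities. A relative error well below $1/m$ is therefore harmless in the classical case.

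**Corollary 4.3.**

1. *Let $\mathcal M\in\mathcal C(n,d,b)$, $N=nd^2$ and $\xi\le2^{-bN}/(800N^4)$. A $\xi$-perturbation lowers the probability of reaching a fixed set of states by at most $1/10$.*
2. *Let $n,d,b,k$ be as in Theorem 4.1. Some chain in $\mathcal C(n+3,2d,b)$ reaches $goal$ from $s_0$ with probability 1 on every input, while a $(6/k)$-perturbation of one transition makes this probability less than $1/5$ on every input.*

*Proof.* (1) Make the target states absorbing. Entries of the matrix representations have modulus at most 1. On any normalised joint classical–quantum state, one step of the two chains therefore gives results within $nd^4\xi\le N^2\xi$ in trace norm. After $40N^22^{bN}$ steps, the distance is at most $1/20$. By Theorem 2.3(2), the unperturbed reachability probability is by then within $1/20$ of its limit.

(2) Add to the loop a qubit initialised to $|+\rangle$. Before each test of the guard, perform an identity transition and then measure this qubit in the basis $|\pm\rangle$. Outcome $-$ leads to a new absorbing state. This adds three states, and outcome $-$ never occurs.

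Now replace the identity transition by one that applies Pauli $Z$ to the new qubit with probability $3/k$. Each entry of its matrix representation is multiplied by $1$ or $1-6/k$. To reach $goal$, the chain must either exit at one of the first $k$ tests or survive $k$ measurements of the new qubit. The total probability is at most $\frac1{10}+(1-3/k)^k<\frac15$. $\square$

### 4.1. Complexity

For parameters in the ranges above, the results limit three natural developments of the method of [7].

A procedure that decides a formula solely from an additive approximation of $\lambda_{\min}(G)$ needs $(1-o(1))bnd^3$ bits of accuracy to tell $\mathcal M_+$ from $\mathcal M_-$. By Lemma 3.3, $bnd^3+2$ bits always suffice.

Any procedure that reports a counterexample as a matrix of fractions must sometimes print a denominator of $(1-o(1))bnd^3$ bits. Reporting a circuit does not avoid this. Suppose that $d$ is a power of two and that the state is prepared from a basis state by Toffoli gates and $t$ Hadamard gates, after which ancillas may be discarded. Its height is at most $2^t$, so a counterexample in $\mathcal M_-$ requires $t\ge b(n-5)d(d-1)(d-3)$.

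Finally, replacing the linear system by step-by-step evaluation of (1) requires $2^{\Omega(bnd^2)}$ iterations in the worst case, even for error $1/2$.

None of this excludes polynomial-time model checking in exact arithmetic. The effects $W_s$ themselves have denominators of fewer than $bnd^2$ bits, and the third factor of $d$ comes from the comparison in the Löwner order.

## 5. Conclusion and future work

For chains of bounded precision and large $n$ and $d$, we have shown that margins and counterexamples in QCTL are governed by the exponent $bnd^3$, with leading constant 1. Step bounds, finite expected running times and the tolerance of reachability guarantees to noise are governed by the exponent $\Theta(bnd^2)$.

The leading constant for step bounds remains open, and the constant in Theorem 4.1 is far from that in Theorem 2.3. It would also be useful to identify classes of protocols whose margins obey the classical bound.

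## 6. Appendix

### 6.1. Proof of Theorem 2.3

We use A. A. Markov's inequality [4] in the following form: if a real polynomial of degree at most $N$ maps $[0,1]$ into $[0,1]$, then its derivative has modulus at most $N^2$ on $[0,1]$.

The claims are trivial outside $S'$, and also when $W=0$ on $S'$. We may therefore assume $W\ne0$, so that $Sat(\Psi)\ne\emptyset$ and $|S'|\le n-1$.

**Restriction to the support.** Let $V_s$ be the range of $W_s$. Let $\mathcal V$ be the space of tuples $(X_s)_{s\in S'}$ in which $X_s$ is an operator on $V_s$, extended by zero on $V_s^\perp$. Its dimension $N_0$ is at most $(n-1)d^2$. It contains $g$, because $0\le g\le W$.

Every positive $X\in\mathcal V$ satisfies $X\le cW$ for some $c>0$. By (1),

$$0\le T^lX\le cT^lW=c(W-W^{(l)}).$$

Thus $T^lX\in\mathcal V$ and $T^lX\to0$. Positive tuples span $\mathcal V$, so $T$ restricts to an operator $T_0$ on $\mathcal V$ of spectral radius less than 1. Moreover, $W=(1-T_0)^{-1}g$.

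**The determinant.** The $(s,s)$ block of $T_0^l$ is a completely positive map $X\mapsto\sum_aB_aXB_a^\dagger$ on the operators on $V_s$. Its trace, as a linear map, is $\sum_a|\mathrm{tr}B_a|^2\ge0$. Consequently, for $0\le z\le1$,

$$\Delta(z):=\det(1-zT_0)=\exp\Big(-\sum_{l\ge1}\frac{z^l}l\,\mathrm{tr}\,T_0^l\Big)\in(0,1].\tag{7}$$

The ranges of $W_s^{(k)}$ increase with $k$ and eventually equal $V_s$. Hence $V_s$ is spanned by integral vectors, and $\mathcal V$ is spanned by integral tuples. The integral tuples in $\mathcal V$ form a free module $\mathcal L$ over the principal ideal domain $\mathbb Z[\mathrm i]$, and a basis of $\mathcal L$ is a complex basis of $\mathcal V$.

The map $2^b(1-T_0)$ preserves $\mathcal L$, so its matrix in this basis is integral. By (7), its determinant $D=2^{bN_0}\Delta(1)$ is a positive integer at most $2^{bN_0}$. Since $2^bg\in\mathcal L$, Cramer's rule gives $DW\in\mathcal L$. This proves part 1, and also shows that $\Delta(1)\ge2^{-bN_0}$.

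**The expected time.** Fix $s\in S'$ and an input $\rho$. The probability that $\tau=l+1$ is $a_l=\mathrm{tr}(\rho\,(T^lg)_s)$. The series $f(z)=\sum_la_lz^l$ converges in a disc of radius greater than 1, and maps $[0,1]$ into $[0,1]$.

By the adjugate formula for $(1-zT_0)^{-1}$, the product $\Delta f$ is a polynomial of degree less than $N_0$. Markov's inequality applies to both $\Delta f$ and $\Delta$, and yields

$$f'(1)=\frac{(\Delta f)'(1)-f(1)\Delta'(1)}{\Delta(1)}\le2N_0^22^{bN_0}.$$

The expectation of $\tau$ is $f(1)+f'(1)\le2N^22^{bN}$, as $N_0<N$. Finally, $\mathrm{tr}(\rho(W_s-W_s^{(k)}))$ is the probability that $\tau>k$, which is at most this expectation divided by $k$. $\square$

### 6.2. Proof of Theorem 4.1

The hypotheses give $j\ge8$ and $r\ge3$. Throughout this section, $\varepsilon=2^{-j}$.

#### 6.2.1. A weighted tree

Take the path $x_1,\dots,x_r,y_1,\dots,y_{2r}$, and attach a leaf $t_i$ to each $x_i$. The edges $y_{2i-1}y_{2i}$ have weight $\varepsilon$, and all other edges have weight 1. Let $A$ be the weighted adjacency matrix. It has order $4r$, and $\|A\|\le3$. Write $e_u$ for the unit vector of a vertex $u$.

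The alternating weights create a very small eigenvalue $\lambda$. Each leaf then attenuates the corresponding eigenvector by a factor of about $|\lambda|$, by the side-coupling effect known as Fano antiresonance [6].

**Lemma 6.1.**

1. *Every eigenvector $v$ of $A$ has $v(x_1)\ne0$.*
2. *If $v$ is a unit eigenvector with eigenvalue $\lambda$ and $|\lambda|\le\frac14$, then $|v(x_1)|\le(2|\lambda|)^r$.*
3. *Let $\mathcal S$ be the span of the eigenvectors with $|\lambda|\le\varepsilon^{r-1}$. The distance from $e_{y_{2r}}$ to $\mathcal S$ is at most $3\varepsilon$.*

*Proof.* The tree has a unique perfect matching, which consists of the edges $x_it_i$ and $y_{2i-1}y_{2i}$. Hence $\det A=\pm\varepsilon^{2r}\ne0$.

Let $Av=\lambda v$. Then $v(t_i)=v(x_i)/\lambda$. With the conventions $v(x_0)=0$ and $x_{r+1}=y_1$, the equation at $x_i$ becomes

$$v(x_{i+1})=(\lambda-\lambda^{-1})v(x_i)-v(x_{i-1})\qquad(1\le i\le r).\tag{8}$$

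If $v(x_1)=0$, then $v$ vanishes on all $x_i$, all $t_i$ and $y_1$. The equations at $y_1,\dots,y_{2r-1}$ then force $v=0$. This proves part 1.

If $|\lambda|\le\frac14$, then $|\lambda-\lambda^{-1}|-1\ge1/(2|\lambda|)\ge1$. Induction in (8) gives $|v(x_{i+1})|\ge|v(x_i)|/(2|\lambda|)$ for $1\le i\le r$. Part 2 follows because $|v(y_1)|\le1$.

For part 3, let $z=\sum_{i=1}^r(-\varepsilon)^{r-i}e_{y_{2i}}$. Then $\|z-e_{y_{2r}}\|\le2\varepsilon$. The vector $Az$ vanishes except at $y_1$, where its modulus is $\varepsilon^r$. So the component of $z$ orthogonal to $\mathcal S$ has norm at most $\varepsilon^r/\varepsilon^{r-1}=\varepsilon$. $\square$

#### 6.2.2. The loop

We assign a real unit vector $\varphi_u\in\mathcal H$ to each vertex $u$. Every edge has its own coordinate, which is used only by its two endpoints. All other coordinates are private to one vertex.

- If $u$ is not of the form $y_{2i-1}$, then $\varphi_u$ has entry $\frac12$ on each incident edge and on $4-\deg u$ private coordinates.
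- If $u=y_{2i-1}$, then $\varphi_u$ has entry $\frac12$ on its edge of weight 1 and entry $\frac\varepsilon2$ on its edge of weight $\varepsilon$. It also has four private entries $c_a/2^{j+1}$, where the $c_a$ are integers with $\sum_{a=1}^4c_a^2=4^{j+1}-4^j-1$. These exist because every natural number is a sum of four squares [5].

The number of coordinates used is $4\cdot3r+6r-(4r-1)=14r+1\le d$. Let $B$ be the matrix with columns $\varphi_u$. By construction,

$$B^\dagger B=I+A/4.\tag{9}$$

In particular, $B$ is injective and $\|B\|\le\sqrt7/2<\frac43$.

Let $V_0,V_1$ be the two colour classes of the tree, with all $y_{2i-1}$ in $V_0$, and let $\Pi_c$ be the coordinate projector onto $V_c$. Vectors in the same class have disjoint supports. Hence

$$R_c=I-2\sum_{u\in V_c}|\varphi_u\rangle\langle\varphi_u|=I-2B\Pi_cB^\dagger$$

is a reflection, and (9) gives

$$R_cB=B\big(I-2\Pi_c(I+A/4)\big).\tag{10}$$

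In the loop (6), take

$$\alpha=\varphi_{y_{2r}},\qquad P=|\beta\rangle\langle\beta|\ \text{ with }\beta=\varphi_{x_1},\qquad U=R_1R_0.$$

Call a real orthogonal matrix with entries in $\frac12\mathbb Z$ a *gate*.

**Lemma 6.2.** *$U$ is a product of $2j+3$ gates.*

*Proof.* Let $\varphi\in2^{-h}\mathbb Z^6$ be a unit vector, with $h\ge1$. The squares of the entries of $2^h\varphi$ sum to a multiple of 4, so either none or exactly four of these entries are odd. In the second case, change signs so that the odd entries are 1 modulo 4. Then apply the tensor square of the normalised $2\times2$ Hadamard matrix to these four coordinates, which makes them even. In either case, one gate takes $\varphi$ into $2^{-(h-1)}\mathbb Z^6$.

A product $V$ of $h$ gates therefore maps $\varphi$ to a basis vector, up to sign. Then $I-2|\varphi\rangle\langle\varphi|=V^{\mathsf T}ZV$ for a diagonal sign matrix $Z$. Absorbing $Z$ into a neighbouring gate leaves $2h$ gates.

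Apply this with $h=j+1$ to each $\varphi_{y_{2i-1}}$. For every other vertex, $I-2|\varphi_u\rangle\langle\varphi_u|$ is already a gate. Reflections in one colour class act on disjoint sets of coordinates, and a direct sum of gates is a gate. So $R_0$ takes $2j+2$ gates and $R_1$ takes one. $\square$

Since $2j+3\le(n-3)\lfloor b/2\rfloor$, we can write $U=U_{n-3}\cdots U_1$, where each $U_i$ is a product of at most $\lfloor b/2\rfloor$ gates. Each super-operator $\{U_i\}$ is then $b$-bit.

The chain has the states $s_0$, $guard$, $goal$ and $n-3$ body states. From $s_0$, it resets the system to $\alpha$ and enters $guard$. From $guard$, it moves by $\{P\}$ to the absorbing state $goal$, and by $\{I-P\}$ to the first body state. The $i$th body state applies $\{U_i\}$ and moves to the next one, and the last returns to $guard$. The reset and the two measurement branches are $4$-bit. The chain therefore belongs to $\mathcal C(n,d,b)$.

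#### 6.2.3. Proof of Theorem 4.1

Put $K=U(I-P)$. Whatever the input, the probability that the loop survives $l$ tests of the guard is $\|K^l\alpha\|^2$.

**The loop terminates almost surely.** The range $\mathcal H_0$ of $B$ contains $\alpha$ and is invariant under $P$, $R_0$ and $R_1$. Define

$$\mathcal D=\{\psi\in\mathcal H_0:\langle\beta|U^l\psi\rangle=0\text{ for all }l\in\mathbb Z\}.$$

This space is invariant under $U$. Let $x_1\in V_c$. Since $R_c\beta=-\beta$ and $R_cUR_c=U^{-1}$, it is also invariant under $R_c$, and hence under both reflections.

By (10) and the injectivity of $B$, the preimage of $\mathcal D$ under $B$ is invariant under $\Pi_0(I+A/4)$ and $\Pi_1(I+A/4)$. Adding these maps shows that it is invariant under $A$. If $\mathcal D\ne\{0\}$, the preimage therefore contains an eigenvector $v$, with some eigenvalue $\lambda$. But (9) and Lemma 6.1(1) give

$$\langle\beta|Bv\rangle=(1+\lambda/4)\,v(x_1)\ne0,$$

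which contradicts $Bv\in\mathcal D$. So $\mathcal D=\{0\}$.

The map $K$ is a contraction on $\mathcal H_0$. An eigenvector $\psi\in\mathcal H_0$ with eigenvalue of modulus 1 would satisfy $P\psi=0$. It would then be an eigenvector of $U$ orthogonal to $\beta$, and would lie in $\mathcal D$. Hence $K$ has spectral radius less than 1 on $\mathcal H_0$, and $K^l\alpha\to0$.

**The loop is slow.** Since the tree is bipartite, $\Pi_0-\Pi_1$ anticommutes with $A$ and exchanges the eigenspaces of $\lambda$ and $-\lambda$. So the space $\mathcal S$ of Lemma 6.1 is invariant under $A$, $\Pi_0$ and $\Pi_1$. By (10), $B\mathcal S$ is invariant under $U$.

Choose an orthonormal basis of $\mathcal S$ consisting of eigenvectors $v_a$, with eigenvalues $\lambda_a$. By (9), the vectors $Bv_a/\sqrt{1+\lambda_a/4}$ form an orthonormal basis of $B\mathcal S$. By Lemma 6.1(2), the projection of $\beta$ onto $B\mathcal S$ has squared norm

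$$\sum_a(1+\lambda_a/4)\,|v_a(x_1)|^2\le\delta^2,\qquad\text{where }\delta=\sqrt{8r}\,(2\varepsilon^{r-1})^r .$$

Let $\psi$ be the orthogonal projection of $\alpha$ onto $B\mathcal S$. By Lemma 6.1(3), $\|\alpha-\psi\|\le3\varepsilon\|B\|\le4\varepsilon$. Each $U^l\psi$ lies in $B\mathcal S$ and has norm at most 1, so $\|PU^l\psi\|\le\delta$. The identity

$$K^k-U^k=-\sum_{l=0}^{k-1}K^{k-1-l}\,UP\,U^l$$

now gives $\|K^k\psi-U^k\psi\|\le k\delta$. For $k=2^{jr(r-2)}=\varepsilon^{-r(r-2)}$, we have

$$k\delta=\sqrt{8r}\,(2\varepsilon)^r\le\varepsilon,$$

because $r\ge3$ and $\varepsilon\le2^{-8}$. Therefore

$$\|K^k\alpha\|\ge\|\psi\|-k\delta-\|\alpha-\psi\|\ge1-9\varepsilon .$$

At most $k$ tests of the guard occur within $k$ steps. The probability of reaching $goal$ in that time is thus at most $1-\|K^k\alpha\|^2\le18\varepsilon<\frac1{10}$. $\square$
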